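# Hash & Transpose: Near-Optimal Self-Adjusting Consistent Hashing and Linear Probing under Independent Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearly full hash table must store some items far from where their searches begin, and its access cost depends on which items these are. Pourdamghani et al. let the demand decide: their algorithm H&A moves each requested item all the way back. We show that moving it by a single slot, which is the classical transposition rule, is nearly optimal.

We consider fixed sets of items and servers, and independent requests from an unknown distribution. Let OPT be the access cost of the best placement. For consistent hashing with a fully random hash function, server capacity $c$, and at least one spare slot per server on average, the expected long-run cost of transposition is $\mathrm{OPT}+O(\sqrt{\log c/c})$. For linear probing with a fully random hash function it is $\mathrm{OPT}+O(1)$ at every load.

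For linear probing with an arbitrary hash function, the long-run cost is at most $\mathrm{OPT}+\ln\mathrm{OPT}+3$. Here the additive term cannot be made constant, in contrast to Coester's theorem for ordinary lists. We also show that H&A can lose a polynomial factor on independent requests. This contradicts the constant competitiveness claimed for it on lists with multiple heads.

## 1 Introduction

Requests to a storage system are rarely uniform. A data structure that learns which items are popular can keep them close at hand, and this matters most when memory is so well utilized that some items have to be stored far away.

Consistent hashing with bounded loads [2, 3] is such a setting. Every item hashes to a server on a ring, its *head*, and full servers forward items clockwise. With one slot per server and uniformly random heads, this is linear probing. Pourdamghani, Avin, Sama, Shiran and Schmid [1] observed that choosing the forwarded items is a list access problem *with multiple heads and with capacity*. They sought a local rule that combines almost full servers with almost optimal access cost, and proposed Hash & Adjust (H&A), the analogue of move-to-front.

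For a single list, the two classical rules are well understood. Move-to-front is constant competitive [8]. Under independent requests, transposition costs at most $\mathrm{OPT}+1$ in the long run. This was proved by Coester [6], confirming a conjecture of Rivest [5] up to an additive constant. We ask what survives when the list becomes a hash table.

Our main contribution is to show that transposition remains nearly optimal, whereas move-to-front does not. We call the transposition rule on the ring *Hash & Transpose* (H&T). All our results concern independent, identically distributed requests to fixed sets of items and servers.

- **Every hash function.** The stationary access cost of H&T is $\mathrm{OPT}+O(1+\log\mathrm{OPT})$ for every capacity and every demand. For $c=1$ it is at most $\mathrm{OPT}+\ln\mathrm{OPT}+3$ (Theorem 1).
- **Random consistent hashing.** In the regime of [1], with additive extra capacity, the expected gap is $O(\sqrt{\log c/c})$, which vanishes as the servers grow. This includes reconfiguration at constant cost per move. For fixed $c$, the warm-up cost is linear in the number of servers (Theorem 2).
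- **Random linear probing.** The expected stationary gap is bounded by an absolute constant, even when only one slot is empty (Theorem 3).
- **Lower bounds.** On $n$ servers with suitable heads, H&A loses a factor $\Omega(\sqrt{n/c})$. Under random linear probing it can lose a factor $\Omega(n^{1/4})$ (Theorem 4). For some hash functions the gap of H&T is $\Omega(\log\log\log n)$, so Theorem 3 needs its randomness (Theorem 5).

## 2 Motivation and Overview of H&T

**A fixed amount of displacement.** The hash values determine how many items are forwarded over each link of the ring. Self-adjustment cannot change this number. It can only choose which items make the trip, and the best choice sends the least popular ones.

**Why moving to the head fails.** Under H&A, one request returns an item to its head, however unpopular the item is. It then drifts away only as other items overtake it. Unpopular items may therefore never get far enough, in which case popular items carry the displacement.

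**Overview of H&T.** H&T swaps the requested item with its predecessor, unless the item is in the first slot of its head. It keeps no counters or timestamps. Its only state is the order of the items, including their order inside each server. Each request causes at most one exchange between neighboring servers.

| Setting | H&A | H&T |
|---|---|---|
| Arbitrary heads, $c=1$ | can be $\Omega(\sqrt n)\cdot\mathrm{OPT}$ | $\le\mathrm{OPT}+\ln\mathrm{OPT}+3$ |
| Random linear probing | can be $\Omega(n^{1/4})\cdot\mathrm{OPT}$ | $\mathrm{OPT}+O(1)$ |
| Random consistent hashing, cost $\omega$ per move included | $\ge\mathrm{OPT}+2\omega(\mathrm{OPT}-1)$ | $\mathrm{OPT}+O(\omega\sqrt{\log c/c})$ |

*Table 1: Expected long-run cost per independent request. The last entry for H&A holds because each hop of a search triggers two moves.*

The analysis rests on one inequality: the excess cost of H&T is at most the popularity-weighted entropy of the item positions. This gives the logarithmic bound. Under random linear probing, we then show that near-optimal placements already have almost all of this entropy, which removes the logarithm.

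## 3 Model and Preliminaries

**Servers, slots and heads.** There are $n$ servers on a ring, each with $c$ ordered slots, and $m<cn$ items. Each item $v$ has a head server, whose first slot is denoted $h(v)$. Heads are arbitrary unless we specify one of two random models.

- In *random consistent hashing*, items and servers hash independently and uniformly to a circle. The head of an item is the next server clockwise.
- In *random linear probing*, $c=1$ and the heads are independent and uniform.

**Placements.** A *placement* $x$ puts the items in distinct slots $x_v$, with no empty slot on the clockwise path from $h(v)$ to $x_v$. Placements are exactly the outcomes of inserting the items by linear probing in some order. The set $U$ of occupied slots does not depend on this order [10, 11].

We cut the ring after a non-full server and number the slots from left to right. Item $v$ *passes* slot $i$ if $h(v)\le i<x_v$. Among all bijections onto $U$ with $x_v\ge h(v)$, the number of items passing $i$ is the same, and it is zero for empty slots. So these bijections are precisely the placements. The *displacement* of $v$ is $d_v=x_v-h(v)$.

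**Requests.** Requests are independent and ask for item $v$ with probability $p_v$, where $p_1\ge\dots\ge p_m>0$. The algorithm knows neither these probabilities nor their order. In the random models, they are fixed independently of the hash values.

**Cost model.** As in [1], an access costs the number of servers visited. Moving an item to a neighboring server costs $\omega\ge1$, and moves inside a server are free. The expected access cost of a placement is
$$\mathrm{cost}(x)=\sum_v p_v\,(1+\lfloor d_v/c\rfloor).$$

**The optimum.** Let $x^*$ be obtained by inserting the items in the order $1,\dots,m$. Write $d_v^*$ for its displacements and $\mathrm{OPT}=\mathrm{cost}(x^*)$. For a placement $x$, define
$$\delta_k(i)=|\{v\le k:x^*_v\le i\}|-|\{v\le k:x_v\le i\}|,\qquad X_k=\sum_i\delta_k(i)=\sum_{v\le k}(x_v-x_v^*).$$
Thus $\delta_k(i)$ is the number of items $v\le k$ that pass $i$ under $x$, minus that number under $x^*$. Note that $X_0=X_m=0$. With $k(\theta)=|\{v:p_v>\theta\}|$, we have
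$$\mathrm{cost}(x)-\mathrm{OPT}=\int_0^\infty\sum_b\delta_{k(\theta)}(b)\,d\theta,\qquad \sum_vp_v(x_v-x^*_v)=\int_0^\infty X_{k(\theta)}\,d\theta,\tag{1}$$
where $b$ ranges over the last slots of the servers. The optimality of frequency order is classical, and we need it in the following form.

**Lemma 1.** *For all $k$ and $i$, no assignment of items to distinct slots has fewer items $v\le k$ passing $i$ than $x^*$. In particular, $\delta_k(i)\ge0$.*

*Proof.* Suppose $o>0$ such items pass $i$ under $x^*$. Let $J$ be the maximal interval ending at $i$ that $x^*$ fills with items $v\le k$. These $|J|$ items and the $o$ passing items all have their heads in $J$. At most $|J|$ of them fit in $J$. ∎

Hence $x^*$ minimizes the access cost. Since a request is independent of the current state, every online algorithm pays at least OPT per request in expectation, even if it knows $p$.

**Entropy.** We write $\mathsf H$ for Shannon entropy with natural logarithms. We use subadditivity, the data processing inequality, and two standard facts.

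- **(E1)** A nonnegative integer variable with mean $a$ has entropy at most $1+\ln(1+a)$.
- **(E2)** For a distribution $\nu$ and a function $\varphi$ on a finite set, $\mathsf H(\nu)\le\mathbb E_\nu\varphi+\ln\sum e^{-\varphi}$. Equality holds if $\nu\propto e^{-\varphi}$.

## 4 H&T Algorithm

> **Algorithm 1: H&T access to item $v$**
> 1. Search clockwise from the head of $v$ until $v$ is found.
> 2. If $x_v\ne h(v)$, swap $v$ with the item in slot $x_v-1$.

The result is again a placement. Define the *energy* of a placement as
$$\mathcal E(x)=\sum_v(x_v-x_v^*)\ln p_v=\sum_{k=1}^{m-1}X_k\ln\frac{p_k}{p_{k+1}}=\int_0^\infty X_{k(\theta)}\frac{d\theta}\theta\ \ge0.\tag{2}$$
Rivest's product formula for a single list [5] carries over.

**Lemma 2.** *The placement of H&T converges in distribution to $\pi(x)=e^{-\mathcal E(x)}/Z$, where $Z=\sum_xe^{-\mathcal E(x)}$.*

*Proof.* Suppose a request for $v$ swaps it with $u$ and turns $x$ into $x'$. Then a request for $u$ undoes the swap, and $\pi(x)p_v=\pi(x')p_u$. This is detailed balance.

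Order the items by head, breaking ties by index. Two adjacent items that violate this order can be swapped by requesting the second. So every placement leads to the sorted one, and the chain is irreducible. It is aperiodic because requesting the leftmost item changes nothing. ∎

**Definition 1.** The *gap* of H&T is $\Delta=\mathbb E_\pi\,\mathrm{cost}(x)-\mathrm{OPT}$.

## 5 Near-Optimality

We first treat arbitrary heads and then the two random models. Proofs of statements marked (★) are in Appendix A.

### 5.1 Arbitrary Hash Functions

**Lemma 3.** *Under $\pi$, for every $\theta>0$,*
$$\sum_{v:\,p_v>\theta}\ln(p_v/\theta)\,\mathbb E[x_v-x_v^*]\ \le\sum_{v:\,p_v>\theta}\mathsf H(d_v).\tag{3}$$
*Consequently, $\sum_vp_v\,\mathbb E[x_v-x^*_v]\le\sum_vp_v\,\mathsf H(d_v)$.*

*Proof.* Let $k=k(\theta)$, and fix possible positions $z=(z_1,\dots,z_k)$ of the first $k$ items. Given a placement $x$ with these positions, construct $x'$ as follows. Move each $v\le k$ to $x_v^*$. Put the other items in the remaining slots of $U$, keeping their relative order.

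Since $\delta_k\ge0$, the $j$-th remaining slot under $x'$ is weakly to the right of the $j$-th remaining slot under $x$. So every item $u>k$ moves weakly right, and $x'$ is a placement. These moves have total length $\sum_{v\le k}(z_v-x_v^*)$, and $p_u\le\theta$ for all $u>k$. Therefore
$$\frac{\pi(x)}{\pi(x')}=\prod_{v\le k}p_v^{-(z_v-x^*_v)}\prod_{u>k}p_u^{\,x'_u-x_u}\le\prod_{v\le k}(p_v/\theta)^{-(z_v-x^*_v)}.$$

For fixed $z$, the map $x\mapsto x'$ is injective. Summing over $x$ shows that the right-hand side bounds the probability of $z$. Taking negative logarithms and averaging over $z$, the left side of (3) is at most $\mathsf H(x_1,\dots,x_k)$. Subadditivity gives (3).

For the second claim, integrate (3) over $\theta$ and use $\int_0^p\ln(p/\theta)\,d\theta=p$. ∎

**Theorem 1.** *For all heads, capacities and request distributions, with $L=\ln(c\cdot\mathrm{OPT})+3$,*
$$\Delta\le\min\bigl\{L,\ 2\sqrt{L/c}+2L/c\bigr\}.$$

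*Proof.* We first count slots. Let $D=\sum_vp_v\mathbb E[x_v-x^*_v]$ and $S=\sum_vp_v(1+d_v^*)$, so that $1\le S\le c\cdot\mathrm{OPT}$. Lemma 3, (E1) and Jensen's inequality give
$$D\le1+\ln(S+D).$$
The function $t-1-\ln(S+t)$ increases for $t\ge0$, and at $t=\ln S+3$ it is at least $2-\ln4>0$. Hence $D\le L$. By (1) and Lemma 1, also $\Delta\le D\le L$.

We now count servers. Fix $k$ and an integer $1\le r\le\lceil c/2\rceil$, and consider a server with last slot $b$. Under $x^*$, the items $v\le k$ fill a prefix of this server. Passing from $i$ to $i-1$ decreases $\delta_k$ by at most one, and decreases it only if $i$ is in this prefix.

If the prefix avoids the last $r-1$ slots, then $\delta_k(b)$ is at most the average of $\delta_k$ over the last $r$ slots. Otherwise it exceeds this average by at most $(r-1)/2$. In the second case the prefix has at least $c/2$ items, so there are at most $2k/c$ such servers. Thus
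$$\sum_b\delta_k(b)\le X_k/r+(r-1)k/c.$$
Since $\int_0^\infty k(\theta)\,d\theta=1$, equation (1) gives $\Delta\le L/r+(r-1)/c$. Take $r=\min\{\lceil\sqrt{cL}\rceil,\lceil c/2\rceil\}$. ∎

In particular, the stationary access cost is always within a constant factor of OPT, and this factor tends to $1$ as $c\cdot\mathrm{OPT}\to\infty$. The gap also controls reconfiguration.

**Lemma 4.** *In any placement $x$, the next request causes a swap between two servers with probability at most $\mathrm{cost}(x)-\mathrm{OPT}+1/c$.*

*Proof.* Let $b$ be the last slot of a server. Only the item in slot $b+1$ can cause a swap across this boundary, and only if it passes $b$. Let $q_b$ and $q_b^*$ be the largest probability of an item passing $b$ under $x$ and $x^*$, respectively, or zero if there is none.

For $q_b^*\le\theta<q_b$ we have $\delta_{k(\theta)}(b)\ge1$. By (1), $\sum_bq_b\le\sum_bq^*_b+\mathrm{cost}(x)-\mathrm{OPT}$. Under $x^*$, an item passing $b$ is no more popular than any of the $c$ items in that server. Hence $\sum_bq_b^*\le1/c$. ∎

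### 5.2 Random Consistent Hashing

The capacity in [1] is $\lceil m/n\rceil+\alpha$ with $\alpha\ge1$. Runs of full servers then typically have length polynomial in $c$, so $L=O(\log c)$. In this regime we also obtain a finite-time statement.

**Theorem 2 (★).** *There is a function $f$ with the following property. Consider random consistent hashing with $c\ge m/n+1$, any request distribution, and any initial placement. The expected total cost of H&T on $T$ requests, including reconfiguration, is at most*
$$T\cdot\Bigl(\mathbb E\,\mathrm{OPT}+O\bigl(\omega\sqrt{\log c/c}\bigr)\Bigr)+\omega f(c)\,n.$$

The warm-up term does not depend on the request distribution. The proof obtains $f$ by compactness and gives no explicit bound on it.

### 5.3 Random Linear Probing

In a nearly full linear probing table, OPT can be of order $\sqrt n$. Theorem 1 then allows a gap of order $\log n$. With random heads, the gap is in fact constant.

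**Theorem 3 (★).** *There is an absolute constant $C$ such that, under random linear probing, $\mathbb E\,\Delta\le C$ for all $m<n$ and all request distributions.*

The proof constructs a random placement with at most half the expected energy of $\pi$ and only $O(n)$ less entropy. By (E2), the expected energy of $\pi$ is then $O(n)$. The construction shifts each head to the right by an independent random amount. The shifted heads are again uniform, so we know their optimal cost, and the shifts supply the entropy.

## 6 Lower Bounds

### 6.1 Moving to the Head

After a request, H&A returns the requested item to its head. Each server that the search passed forwards its least recently used item to the next server.

**Theorem 4.**

*(a) For all $c$ and $n\ge8c$, there are heads and a request distribution with $\mathrm{OPT}\le5$ on which the long-run average access cost of H&A is $\Omega(\sqrt{n/c})$.*

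*(b) Under random linear probing with $m=n-1$, there is a request distribution with $\mathbb E\,\mathrm{OPT}=O(n^{1/4})$ on which the expected long-run average access cost of H&A is $\Omega(\sqrt n)$.*

*Proof.* In this proof, displacements are counted in servers. There are $k$ *cold* items of weight $\eta\le1$, and all other items are *hot*, with weight $1$. Probabilities are proportional to weights. Let $o_{\max}$ be the largest number of items forwarded over a link.

The placement and the recency order form a finite Markov chain, so it suffices to consider its stationary distributions. A request for a cold item $y$ resets its displacement to zero. Any other request increases that displacement by at most one, and only if the requested item was forwarded past the server of $y$. In a stationary distribution the expected change is zero. Hence $y$ has expected displacement at most $o_{\max}/\eta$, and
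$$\mathbb E[\text{total displacement of the cold items}]\le k\,o_{\max}/\eta.\tag{4}$$

(a) Let $N=\lfloor n/2\rfloor$, $k=\lfloor\sqrt{cN}\rfloor$ and $\eta=2k/N\le1$. Each of the first $N$ servers is the head of $c$ hot items, and the first server is the head of all cold items. Then $o_{\max}=k$, and the total displacement is at least $kN$.

By (4), the hot items have expected total displacement at least $kN/2$. The total weight is at most $2cN$, so H&A pays at least $k/(4c)$. Keeping all hot items at their heads costs at most $1+\eta k\cdot2N/(cN)\le5$.

(b) The expected total displacement is $B=\Theta(n^{3/2})$ by Knuth's formula, recalled in Appendix A.2. The value $o_{\max}$ is the largest surplus of heads over slots in an interval. The Dvoretzky–Kiefer–Wolfowitz inequality [18] therefore gives $\mathbb E\,o_{\max}=O(\sqrt n)$.

Let $k=\lceil n^{3/4}\rceil$ and $\eta=\kappa k/n$, for a large constant $\kappa$ and large $n$. The expectation of the right side of (4) is at most $B/2$, so H&A pays $\Omega(B/n)=\Omega(\sqrt n)$. Inserted first, the hot items have expected total displacement at most $n^2/k$, by (5) below. Hence $\mathbb E\,\mathrm{OPT}=O(n/k+\eta B/n)=O(n^{1/4})$. ∎

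An offline algorithm can move to $x^*$ once and stay there. Part (a) therefore contradicts Theorem 1 of [1], which states that H&A is $2(1+\omega)$-competitive on lists with multiple heads. That proof bounds the number of overtaken items that precede $v$ in the optimal list by the optimal distance of $v$ from its head. With several heads, such items can also lie before the head of $v$.

### 6.2 Transposition under Worst-Case Heads

**Theorem 5 (★).** *For $c=1$ and infinitely many $n$, there are heads and a request distribution with $\Delta=\Omega(\log\log\log n)$.*

The construction has many small groups of items, each of which can pay to reach one shared region. The additional arrangements in that region outweigh the price. A recursion makes this happen for a constant fraction of all items.

## 7 Further Related Work

**Consistent hashing and storage utilization.** Karger et al. [2] introduced consistent hashing, and Mirrokni, Thorup and Zadimoghaddam [3] added hard capacities. Aamand, Knudsen and Thorup [4] obtain much shorter searches, without using the demand, by giving each server many virtual positions. We keep the single ring of [1, 3], and our optimum is taken within that model.

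**Self-adjusting data structures and access time.** Under independent requests to a single list, move-to-front is within a factor $\pi/2$ of the optimum [9]. The closest result to ours is Coester's bound of $\mathrm{OPT}+1$ for transposition [6]. It covers one head and $c=1$, where it is stronger than Theorem 1. Mizgerd [7] showed that $\mathrm{OPT}+O(1)$ is reached after polynomially many requests in that case. Product formulas like Lemma 2 also occur for caches made of several lists [15]. Comparing energy with entropy through an injection, as in Lemma 3, is a standard idea from statistical mechanics.

**Hash tables and demand.** Rivest [12] studied optimal arrangements of hash tables when the probabilities are known. With a counter per item, one can of course learn the frequency order. Pagli [13] and Wogulis [14] proposed self-adjusting hash tables as heuristics. We know of no earlier proof that a counter-free rule is nearly optimal for linear probing at every load.

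## 8 Conclusion & Future Work

Under independent requests, one swap per access brings consistent hashing and linear probing close to their best placement. Three questions remain.

1. For worst-case heads and $c=1$, the gap lies between $\Omega(\log\log\log n)$ and $O(\log n)$. What is its true order?
2. We prove no polynomial bound on convergence. Can $f$ in Theorem 2 be polynomial?
3. What can be guaranteed for correlated requests, or when items and servers come and go?

## A Omitted Proofs

### A.1 Proof of Theorem 2

Following [1], a *ServerList* is a non-full server together with the maximal run of full servers before it. No item ever leaves its ServerList.

**ServerLists are short.** Fix an item $v$, and let its ServerList have $\ell$ full servers. Suppose $\ell\ge2$. Consider the hash points strictly between the preceding non-full server and the final server of this list. They consist of $v$, exactly $\ell$ servers, and at least $c\ell-1$ other items. If there are $t$ points besides $v$, then $t\ge2c$ and $\ell\le(t+1)/(c+1)$.

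Seen from $v$, the other points are in uniformly random order, and the fraction of servers among them is $n/(n+m-1)\ge1/c$. So the number of servers in our stretch falls short of its mean by at least
$$\frac tc-\frac{t+1}{c+1}\ge\frac t{4c^2}.$$
By Hoeffding's inequality for sampling without replacement [16], a shortfall $s$ has probability at most $e^{-2s^2/t}$. There are at most $t+1$ stretches of this length around $v$. Consequently,
$$\mathbb E(\ell+1)^2\le4+\sum_{t\ge1}(t+1)^3e^{-t/(8c^4)}=O(c^{16}).$$
Call a list *short* if it has at most $\ell_0=c^{17}$ servers. Accesses to all other lists contribute at most $\mathbb E(\ell+1)^2/\ell_0=O(1/c)$ to the expected cost per request.

**Stationary distributions of a short list.** Within a short list, the optimum is at most $\ell_0$. Theorem 1 therefore bounds its gap by some $\beta=\beta(c)=O(\sqrt{\log c/c})$, with $\beta>0$.

This bound also holds for every stationary distribution when some items have probability zero. Such an item never moves left, so it never moves within a recurrent class. In a recurrent state, no item of positive probability passes it, since repeated requests for that item would move it. The items of positive probability thus form a placement on their own, and Theorem 1 applies to them.

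**Uniform convergence.** We claim that there is $T_0=T_0(c)$ with the following property. For every short list, request distribution and initial placement, the expected excess access cost averaged over the first $T'\ge T_0$ requests is at most $2\beta$.

Otherwise there are counterexamples with $T'\to\infty$. Up to renaming, there are finitely many short lists, so we may assume that the list is fixed. Pass to a subsequence on which the request distributions and the time-averaged state distributions converge. One step of the chain changes a time-averaged distribution by at most $2/T'$ in $\ell_1$ norm. Hence the limit is stationary for the limiting request distribution. By continuity its excess is at least $2\beta$, a contradiction.

So the expected total excess of a short list over any number $T'$ of requests is at most $2\beta T'+\ell_0T_0$.

**Summation.** Condition on the hash values and on the list to which each request belongs. Within a list, the requests are independent and follow the normalized probabilities. There are at most $n$ lists. Summing over them and removing the conditioning, the expected total excess access cost is at most
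$$(2\beta+O(1/c))\,T+n\ell_0T_0.$$
By Lemma 4, the expected number of swaps between servers exceeds this quantity by at most $T/c$. Each costs $2\omega$. The theorem follows with $f(c)=3\ell_0T_0$. ∎

### A.2 Proof of Theorem 3

Expectations in this section include the random heads $h$. Define
$$s_k=\min\{n/(n-k),\sqrt n\},\qquad B_k=\sum_{v\le k}\mathbb E\,d^*_v.$$
Let $Q_r(n,k)=\sum_{j\ge0}\binom{r+j}{j}k(k-1)\cdots(k-j+1)/n^j$. Knuth's formulas [10, Theorem K] state that
$$1+\mathbb E\,d_k^*=\tfrac12\bigl(1+Q_1(n,k-1)\bigr),\qquad B_k=\tfrac k2\bigl(Q_0(n,k-1)-1\bigr).$$
They imply $B_{n-1}=\Theta(n^{3/2})$ and
$$B_k\le ks_k,\qquad 1+\mathbb E\,d_k^*\le\Bigl(\frac n{n-k+1}\Bigr)^2,\qquad\sum_v\mathsf H(d_v^*)\le3n.\tag{5}$$
The last inequality follows from the second, (E1), and $n^n/n!\le e^n$.

**Lemma 5.** *Fix a slot of the ring, and let $o$ be the number of items $v\le k$ that pass it under $x^*$. Then $\mathbb E\,(s_k/(1+o))^{1/4}=O(1)$.*

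*Proof.* We may assume $s_k>2$, so $k>n/2$. Let $R=\lfloor s_k^2/2\rfloor\le n/2$. Let $N_t$ count the heads of the first $k$ items in the $t$ slots ending at the fixed slot. Then $o\ge\max_{t\le R}(N_t-t)$.

Compare the head counts in these $R$ slots with independent $\mathrm{Poi}(k/n)$ variables. Their density with respect to the latter is
$$\frac{\Pr[\mathrm{Poi}(k(1-R/n))=k-N_R]}{\Pr[\mathrm{Poi}(k)=k]}=O(1),$$
by Stirling's formula. In turn, the density of $R$ independent $\mathrm{Poi}(k/n)$ variables with respect to $R$ independent $\mathrm{Poi}(1)$ variables has second moment $e^{R(1-k/n)^2}\le e$.

A random walk with a fixed centered step distribution of finite positive variance stays at or below $j\ge0$ for $R$ steps with probability $O((j+1)/\sqrt R)$ [17]. The Cauchy–Schwarz inequality now gives $\Pr[o\le j]=O(\sqrt{(j+1)/s_k})$. So $(s_k/(1+o))^{1/4}$ exceeds $u$ with probability $O(u^{-2})$, and its mean is bounded. ∎

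The next lemma closes the holes in an assignment while controlling the loss of entropy. Consider $q$ items with heads on the integer line, and a set $F$ of usable slots that is unbounded to the right. For a $q$-element set $S'\subseteq F$, let $\mathcal P(S')$ be the set of bijections $y$ onto $S'$ with $y_v\ge h(v)$. Let $S$ be the set filled by linear probing within $F$.

**Lemma 6.** *Suppose $\mathcal P(S')\neq\emptyset$, and let $o'(i)$ be the number of items passing $i$ in any member of $\mathcal P(S')$. Then $|\mathcal P(S')|=\prod_{i\in S'}(1+o'(i))$. Moreover, there is a randomized map $\mathcal P(S')\to\mathcal P(S)$ that moves no item right and turns every random input $y$ into an output $z$ with*
$$\mathsf H(z)\ge\mathsf H(y)-\ln|\mathcal P(S')|+\ln|\mathcal P(S)|.$$

*Proof.* Scan the slots from left to right. An item is *waiting* if its head has been reached and it has not been placed. At $i\in S'$ there are $1+o'(i)$ waiting items, whatever the earlier choices were. This gives the product formula. It also shows that a uniform bijection chooses a uniform waiting item at each slot.

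Construct $z$ by scanning $F$. If the item that $y$ puts in slot $i$ is still waiting in $z$, place it there. Otherwise place a uniformly random waiting item, if there is one. This fills exactly $S$, and no item is placed later than in $y$.

In particular, the items waiting in $z$ form a subset of those waiting in $y$. If $y$ is uniform, each choice of $z$ is therefore uniform given the past, so $z$ is uniform. The entropy bound is the data processing inequality for relative entropy with respect to the two uniform distributions. ∎

**Lemma 7.** *The expected energy under $\pi$ is $O(n)$.*

*Proof.* Let $a_v$ be the mean of $d_v$ over both $h$ and $\pi$, and let $A_k=\sum_{v\le k}a_v$. These are deterministic numbers, and $\mathbb E_\pi X_k=A_k-B_k$. By (E1),
$$\mathsf H(\pi\mid h)\le m+\sum_v\ln(1+a_v).\tag{6}$$
For each $h$, we construct a distribution $\nu$ on placements such that, averaged over $h$,
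$$\mathbb E_\nu X_k\le\tfrac12\,\mathbb E_\pi X_k\ \text{ for all }k,\qquad\mathsf H(\nu\mid h)\ge\sum_v\ln(1+a_v)-O(n).\tag{7}$$
This suffices, because (E2), (2), (6) and (7) give
$$\mathbb E_\pi\mathcal E\le\mathbb E_\nu\mathcal E+\mathsf H(\pi\mid h)-\mathsf H(\nu\mid h)\le\tfrac12\,\mathbb E_\pi\mathcal E+O(n).$$

**Stages.** Call $k$ *tight* if $A_k\le2ns_k$. The indices $0$ and $m$ are tight, since $A_m=B_m$. If $k$ is not tight, then (5) gives $\mathbb E_\pi X_k\ge A_k/2$.

Starting at $0$, divide the items into consecutive stages $(k_0,k_1]$. Here $k_1$ is the first tight index with $n-k_1\le(n-k_0)/2$, or $m$ if there is none. Write $q=k_1-k_0$. Stage number $j=0,1,\dots$ has $q\le n2^{-j}$, so
$$\sum_{\text{stages}}q\ln(en/q)=O(n).\tag{8}$$
Let $k'$ be the last tight index in $[k_0,k_1)$. Then $n-k'>(n-k_0)/2\ge q/2$, and hence $A_{k'}\le4n^2/q$.

**Construction of a stage.** Choose independent shifts $\xi_v$, also independent of $h$. For $k_0<v\le k'$ set $\xi_v=0$. For $k'<v\le k_1$ let $\xi_v$ be uniform on $\{0,\dots,\lfloor a_v/2\rfloor\}$.

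Take the table holding the first $k_0$ items under their true heads. Insert the items of the stage in order, using the heads $h(v)+\xi_v$ modulo $n$. Let $d'_v$ be the displacement of $v$ from its shifted head. All heads used are independent and uniform, so $d'_v$ has the same distribution as $d^*_v$.

Unroll the ring, numbering its first turn $1,\dots,n$ with slot $n$ empty under $x^*$. Put $y_v=h(v)+\xi_v+d'_v$. These are distinct integers in $[1,3n]$; call their set $S'$. Let $F$ consist of the integers whose residues are not occupied by the first $k_0$ items. Apply Lemma 6 to obtain $z$, which fills $S=\{x^*_v:k_0<v\le k_1\}$.

The set $S$ depends only on $h$. We can therefore run the stages independently given $h$ and combine their outputs into a placement. Its distribution is $\nu$.

**Displacements.** At the end of every stage, $X_k=0$. For $k_0<k<k_1$, the inequality $z_v\le y_v$ gives $\mathbb E_\nu X_k\le\sum_{k_0<v\le k}\mathbb E\,\xi_v$. This is zero if $k\le k'$. Otherwise $k$ is not tight, and the sum is at most $A_k/4\le\mathbb E_\pi X_k/2$. This proves the first half of (7).

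**Entropy.** All sums over $v$ now run over one stage. For $v>k'$ we have $\mathsf H(\xi_v)\ge\ln(1+a_v)-\ln3$. For the remaining items, Jensen's inequality gives $\sum_{v\le k'}\ln(1+a_v)\le q\ln(1+4n^2/q^2)$. Since $h$, $y$ and $d'$ determine $\xi$,
$$\mathsf H(y\mid h)\ge\sum_v\ln(1+a_v)-\sum_v\mathsf H(d_v^*)-O(q\ln(en/q)).$$
Conditioning on $S'$ loses at most $\ln\binom{3n}q=O(q\ln(en/q))$ more.

It remains to bound the loss in Lemma 6. The expected total displacement of $y$ is at most $A_{k_1}/4+B_{k_1}\le2ns_{k_1}$. By the product formula and Jensen's inequality,
$$\mathbb E\ln|\mathcal P(S')|\le q\ln(1+2ns_{k_1}/q)\le q\ln s_{k_1}+q\ln(3n/q).$$

Under $x^*$, none of the first $k_0$ items passes a slot of $S$. So $|\mathcal P(S)|=\prod_{i\in S}(1+o(i))$, where $o(i)$ counts all items $v\le k_1$ passing $i$ under $x^*$. Jensen's inequality and Lemma 5 give
$$q\ln s_{k_1}-\mathbb E\ln|\mathcal P(S)|\le4q\ln\Bigl(\frac1q\,\mathbb E\sum_{i=1}^n\Bigl(\frac{s_{k_1}}{1+o(i)}\Bigr)^{1/4}\Bigr)=O(q\ln(en/q)).$$

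Applying Lemma 6 conditionally on $h$ and $S'$, we conclude that
$$\mathsf H(z\mid h)\ge\sum_v\ln(1+a_v)-\sum_v\mathsf H(d_v^*)-O(q\ln(en/q)).$$
Summing over the stages with (5) and (8) proves the second half of (7). ∎

*Proof of Theorem 3.* Write $\bar X(\theta)=\mathbb E_\pi X_{k(\theta)}$ and $\theta_0=2/n$. By (1), $\mathbb E\Delta=\int_0^\infty\bar X(\theta)\,d\theta$.

Let $\theta\ge\theta_0$ and $k=k(\theta)$. Then $k\le n/2$, so $B_k\le2k$. Average (3) over $h$, and use (E1) and $1+\ln(1+a)\le a/2+2$. This gives
$$\int_\theta^\infty\bar X(u)\,\frac{du}u\le\frac{A_k}2+2k\le\frac{\bar X(\theta)}2+3k(\theta).$$
Now integrate over $\theta\ge\theta_0$. The right side contributes at most $\mathbb E\Delta/2+3$. The left side contributes
$$\int_{\theta_0}^\infty\bar X(u)\Bigl(1-\frac{\theta_0}u\Bigr)du\ \ge\ \mathbb E\Delta-\theta_0\,\mathbb E_\pi\mathcal E.$$
Hence $\mathbb E\Delta\le6+4\,\mathbb E_\pi\mathcal E/n$, which is $O(1)$ by Lemma 7. ∎

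### A.3 Proof of Theorem 5

Fix a large integer $K$. Let $G=1+K+K2^{K-1}$ and $\rho=(\ln K)/12$.

**Blocks.** A level-$0$ block is a single slot, which is the head of one level-$0$ item. Set $M_0=1$. For $t\ge1$, let $M=M_t=G^{t-1}$. A level-$t$ block has $G^t$ slots, arranged as
$$\text{cell }1,\ \text{barrier }1,\ \dots,\ \text{cell }K,\ \text{barrier }K,\ \text{tail}.$$
Each cell has $M$ slots, and the tail has $KM$ slots. Each barrier is a concatenation of level-$(t-1)$ blocks. Their lengths are chosen so that exactly $D_a=2^{K-a}KM$ slots lie between cell $a$ and the tail.

The block has $2KM$ items of level $t$. The first slot of each cell is the head of $M$ *cell items*. The first slot of the block is also the head of $KM$ *tail items*.

The instance is one block of level $J=2^K$, followed by an empty slot. So $m=G^J$ and $\ln K\ge\ln\ln\ln m-O(1)$. The fraction of level-$0$ items is $(1-2K/G)^J\le1/2$. Hence the number $Q$ of cell items is at least $m/4$.

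**Probabilities.** Lower levels are more popular. Within level $t\ge1$, the classes in decreasing popularity are cell $K$, …, cell $1$, and tail. A class comprises the corresponding items of all level-$t$ blocks, and they have equal probability.

The logarithm of the probability drops by $\rho/D_a$ after the class of cell $a$. It drops by $2/M_t$ after the last class of level $t<J$. The total drop is $O(1)$, so $p_m=\Omega(1/m)$. By (1) and (2), $\Delta\ge p_m\,\mathbb E_\pi\mathcal E$. It thus suffices to show that $\mathbb E_\pi\mathcal E=\Omega(m\ln K)$.

Under $x^*$, cell items occupy their own cells and tail items occupy their own tails. Let $\Lambda$ be the sum of $\ln(KM_t)$ over all items of positive level, where $t$ is the level of the item.

**Many placements have moderate energy.** In every block of positive level, put the cell items in the tail and the tail items in the cells, each in any order. There are at least $e^{\Lambda-m}$ such placements, since $(KM)!\ge(KM/e)^{KM}$.

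The position changes among the level-$t$ items of a block sum to zero, so we may measure their log-probabilities relative to the tail items. An item of cell $a$ then has log-probability $\sum_{a'\le a}\rho/D_{a'}\le2\rho/D_a$. It moves right by at most $M+D_a+KM\le3D_a$. Each of these placements therefore has energy at most $6\rho Q$. By (E2) and $\mathcal E\ge0$,
$$\mathsf H(\pi)\ge\ln Z\ge\Lambda-m-\tfrac12Q\ln K.\tag{9}$$

**Entropy requires energy.** For an item $v$ of level $t$, define three functions of its position.

- $r_v$ is its distance beyond the last slot of its own block, or zero if it is inside.
- If $v$ lies in a barrier of its own block, $r'_v$ is the number of slots from $x_v$ to the end of that barrier, inclusive. Otherwise $r'_v=0$.
- $I_v$ is $1$ if $v$ is a cell item outside its own cell, and $0$ otherwise.

Let $\varphi_v=\rho I_v+(r_v+r'_v)/M_t$. We claim that $\mathcal E\ge\sum_v\varphi_v$ for every placement $x$.

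We use two properties of $\delta_k$. First, along a stretch that $x^*$ fills with items $v\le k$, it never decreases, and it increases at each slot where $x$ has an item $u>k$. Second, if no item $v\le k$ passes $b$ under $x^*$, then $\delta_k(b)$ counts those that pass $b$ under $x$.

Let $k$ be the last index of level $t<J$. Under $x^*$, the first $k$ items fill exactly the level-$t$ blocks, and none passes the end of such a block. By the two properties, $\delta_k(i)$ is at least the number of level-$t$ items with $x_v>i$ whose block ends at or before $i$. Summing over $i$ gives $X_k\ge\sum_{\text{level }t}r_v$.

Applying the first property along the barriers of the level-$(t+1)$ blocks also gives $X_k\ge\sum_{\text{level }t+1}r'_v$. Since $M_{t+1}\ge M_t$, the term $2X_k/M_t$ of (2) covers the contributions of both sums to $\sum_v\varphi_v$. Items of level $J$ have $r_v=0$.

Next let $k$ be the last index of the class of cell $a$ in level $t$. At the end of each such cell, $\delta_k$ is at least the number of its items that lie outside it. By the first property, $\delta_k$ does not decrease over the next $D_a$ slots. So the term $\rho X_k/D_a$ of (2) covers $\rho\sum I_v$ over this class. This proves the claim.

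Now sum $e^{-12\varphi_v}$ over the possible positions of $v$.

- For a tail item, the sum is at most $2KM+(K+1)M/12\le3KM$.
- For a cell item, it is at most $M+e^{-12\rho}\cdot3KM=4M$.
- For a level-$0$ item, it is at most $2$.

Subadditivity and (E2) therefore give
$$\mathsf H(\pi)\le12\,\mathbb E_\pi\mathcal E+\Lambda-Q\ln K+m\ln4.\tag{10}$$
Combining (9) and (10) with $Q\ge m/4$ yields $12\,\mathbb E_\pi\mathcal E\ge m\,(\tfrac18\ln K-3)$. Hence $\Delta=\Omega(\ln K)=\Omega(\log\log\log n)$. ∎
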